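# When Restrictiveness Implies Consistency: A Complete Calculus of Disentanglement with Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The calculus of Shu et al. (2020) splits disentanglement into *consistency* and *restrictiveness*, neither of which implies the other in general. We ask which implications this calculus misses when the factors are independent, and how much accuracy each implication loses when its premises hold only approximately. We answer both questions for interval-valued factors and invertible models with $m$ bounded derivatives. One additional rule makes the calculus complete. Premises with squared error $\varepsilon$ give a conclusion whose worst-case error has order $\varepsilon$, $\varepsilon^{m/(m+1)}$, or $1$, and a combinatorial test tells which. The linear cases are exactly those that the original calculus derives. Our main tool is a dimension-free inequality. It shows that, in an $L$-bi-Lipschitz model, a single latent with restrictiveness error $\varepsilon$ has consistency error at most $(1+o(1))L\sqrt\varepsilon$. This is optimal up to an absolute constant.

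## 1 Introduction

Factors of variation cannot in general be recovered from unlabeled observations (Locatello et al., 2019). Weak supervision helps, but each source of supervision constrains only part of a representation. Shu et al. (2020) describe these partial constraints with two properties. A group of latents is *consistent* if fixing it fixes the corresponding factors. It is *restricted* to those factors if changing it changes no others. Their calculus combines such statements by union, intersection, and complementation.

That calculus is designed for arbitrary correlated factors and for constraints that hold exactly. Standard benchmarks, however, sample their factors independently, standard models use factorized priors, and trained models satisfy constraints only approximately. Shu et al. also found that the consistency and restrictiveness scores of trained models are strongly correlated, and left the cause open. This leads to our question: *for independent factors, which scores control which others, and at what rate?*

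Our contributions are as follows.

1. We prove a sharp, dimension-free bound on the consistency error of a latent in terms of its restrictiveness error. It assumes neither monotonicity nor near-isometry.
2. We show that a single *subtraction rule* completes the calculus for independent interval-valued factors.
3. We find the optimal rate of every implication at every order of smoothness.
4. We show that the original calculus derives exactly the implications that remain stable without any bound on derivatives.
5. We determine how many match-pairing datasets are needed for full disentanglement, and how many are needed for a linear rate.

The zero-error form of the subtraction rule rests on a known rigidity property of the interval, used for example by Brehmer et al. (2022). Appendix A discusses this and other earlier work.

## 2 From Exact to Approximate Consistency

Let $n\ge2$. An oracle draws factors $S$ uniformly from $[0,1]^n$ and outputs $g^*(S)$. The model has a uniform prior, a generator $g$, and an encoder $e$ that inverts $g$. When the model matches the data distribution, the *alignment* $h=e\circ g^*$ preserves volume, so the code $Z=h(S)$ is uniform. Other independent priors with smooth positive densities on compact intervals reduce to this case through their marginal distribution functions, with a change of constants.

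**Regularity.** Fix an integer $m\ge1$ and a number $L\ge2$. Let $\mathcal H_{m,L}$ be the set of volume-preserving bijections $h$ of $[0,1]^n$ for which $h$, $h^{-1}$, and their partial derivatives of order at most $m-1$ are $L$-Lipschitz. The largest class, $\mathcal H_{1,L}$, consists of the $L$-bi-Lipschitz alignments.

**Errors.** For $I\subseteq[n]$, with complement $\setminus I$, define the encoder and generator errors
$$
\mathcal E(I)=\mathbb E\|Z_I-\mathbb E[Z_I\mid S_I]\|^2,\qquad
\mathcal G(I)=\mathbb E\|S_I-\mathbb E[S_I\mid Z_I]\|^2 .
$$
Consistency $C(I)$ means $\mathcal E(I)=0$, and restrictiveness $R(I)$ means $\mathcal E(\setminus I)=0$. By Lemma 3 below, using $\mathcal G$ would define the same properties. Both $C(\varnothing)$ and $C([n])$ always hold. The normalized scores of Shu et al. are
$$
\tilde c(j)=1-12\,\mathcal E(j),\qquad \tilde r(j)=1-\frac{12}{n-1}\,\mathcal E(\setminus j).
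$$
We also use the recovery error
$$
\operatorname{err}(j)=\min\{\mathbb E(S_j-Z_j)^2,\ \mathbb E(S_j-(1-Z_j))^2\}\ \ge\ \mathcal E(j).
$$

**Supervision.** Match pairing on $I$ provides pairs of observations that are i.i.d. given $S_I$. Suppose the model's pair distribution is within $2$-Wasserstein distance $w$ of the oracle's. The encoder $e_I$ agrees on the two members of each model pair, so coupling the pairs gives
$$
\mathcal E(I)\le \operatorname{Lip}(e)^2w^2. \tag{1}
$$
Approximate distribution matching therefore supplies the approximate premises that we study.

## 3 Restrictiveness Implies Consistency

### 3.1 A Dimension-Free Inequality

We begin with a statement about random variables. Think of $T$ as a factor, $U$ as its latent, and $X$ and $Y$ as some other factors and their latents.

**Theorem 1.** *Let $X,Y$ be square-integrable random vectors of any dimensions, and let $T,U$ be uniform on $[0,1]$, all on one probability space. Suppose that $T$ is independent of $X$ and that $U$ is independent of $Y$. Suppose also that $Y$ has a density and satisfies $\operatorname{Var}\phi(Y)\le\mathbb E\|\nabla\phi(Y)\|^2$ for all Lipschitz $\phi$. Given $L\ge1$ and $L$-Lipschitz maps $\xi,\tau,\gamma$, put*
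$$
\begin{aligned}
\alpha&=\mathbb E\|Y-\mathbb E[Y\mid X]\|^2,\\
\beta&=\mathbb E\|X-\xi(Y)\|^2+\mathbb E(T-\tau(Y,U))^2+\mathbb E(U-\gamma(X,T))^2 .
\end{aligned}
$$
*Then*
$$
\min\{\mathbb E(T-U)^2,\ \mathbb E(T-(1-U))^2\}\ \le\ L\sqrt\alpha+10^5L^8\beta .
$$

The condition on $Y$ holds in every dimension for the uniform law on the unit cube and for the standard Gaussian. The coordinates of $X$ may be arbitrarily dependent. No deterministic or invertible relation between $(X,T)$ and $(Y,U)$ is required, so the theorem also covers stochastic encoders and imperfect reconstruction. We have not optimized the coefficient of $\beta$.

### 3.2 Consequences for Encoder Scores

Theorem 1 involves prediction in both directions, whereas oracle pairs measure only encoder errors. For bi-Lipschitz alignments, encoder errors suffice.

**Theorem 2.** *Let $I\neq\varnothing$, $j\notin I$, and $\eta=\mathcal E(I)+\mathcal E(I\cup\{j\})$.*

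*(a) If $h\in\mathcal H_{1,L}$, then $\operatorname{err}(j)\le L\sqrt{\mathcal E(I)}+K\eta^{2/3}$, where $K$ depends only on $L$ and $n-|I|$.*

*(b) If $h\in\mathcal H_{m,L}$, then $\operatorname{err}(j)\le K\eta^{m/(m+1)}$, where $K$ depends only on $L,m,n$.*

Taking $I=\setminus j$ relates the two scores of one latent.

**Corollary 1.** *Let $h\in\mathcal H_{1,L}$, and let $\varepsilon=\mathcal E(\setminus j)$ be the restrictiveness error of $Z_j$. Then*
$$
\mathcal E(j)\le\operatorname{err}(j)\le L\sqrt\varepsilon+K_L\,\varepsilon^{2/3},
$$
*where $K_L$ does not depend on $n$. Conversely, there is an absolute constant $c>0$ such that, for every $n$ and $L$ and all sufficiently small $\varepsilon$, some $h\in\mathcal H_{1,L}$ has $\mathcal E(\setminus j)\le\varepsilon$ and $\mathcal E(j)\ge cL\sqrt\varepsilon$.*

In our setting, then, pairs in which one factor changes suffice to disentangle that factor. Pairs in which one factor is shared do not suffice when $n\ge3$, by case 3 of Theorem 3 below.

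## 4 A Complete Calculus of Disentanglement

At zero error, Theorem 2 adds one rule to those of Shu et al.

> **Calculus for independent interval-valued factors**
>
> **Original rules.** $R(I)\iff C(\setminus I)$, and $C(I)\wedge C(J)\implies C(I\cup J)\wedge C(I\cap J)$.
>
> **Subtraction rule.** For $j\notin I$: $\ C(I)\wedge C(I\cup\{j\})\implies C(j)$.

By the first rule, it is enough to study implications between consistency statements. Fix a nonempty family $\mathcal F$ of subsets of $[n]$, the premises, and a target $J\notin\{\varnothing,[n]\}$. The best possible guarantee is
$$
\omega(\varepsilon)=\sup\Big\{\mathcal E(J):\ h\in\mathcal H_{m,L},\ \sum_{I\in\mathcal F}\mathcal E(I)\le\varepsilon\Big\}.
$$

Let $N(j)$ be the intersection of the members of $\mathcal F$ that contain $j$, with $N(j)=[n]$ if there are none. Call $j\in J$ *exposed* if $N(j)\not\subseteq J$. Call two distinct indices in $[n]$ *twins* if they belong to the same members of $\mathcal F$.

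**Theorem 3.** *As $\varepsilon\to0$, with constants depending only on $L,m,n$:*

1. *If no index of $J$ is exposed, then $\omega(\varepsilon)\asymp\varepsilon$.*
2. *If some index is exposed and no exposed index has a twin, then $\omega(\varepsilon)\asymp\varepsilon^{m/(m+1)}$.*
3. *If some exposed index has a twin, then $\omega(0)>0$, and hence $\omega(\varepsilon)\asymp1$.*

*The original rules derive $C(J)$ from the premises exactly in case 1. Together with the subtraction rule, they derive it exactly in cases 1 and 2. The extended calculus is therefore sound and complete.*

A derivation may use subtraction many times, and composing the individual bounds would multiply their exponents. Theorem 3 shows that this loss never compounds.

The regularity bound is essential in case 2 and irrelevant in case 1.

**Theorem 4.** *In case 1, every alignment satisfies $\mathcal E(J)\le\sum_{I\in\mathcal F}\mathcal E(I)$. In cases 2 and 3, there is a sequence of smooth volume-preserving diffeomorphisms along which $\sum_{I\in\mathcal F}\mathcal E(I)\to0$ while $\mathcal E(J)$ stays above a positive absolute constant.*

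## 5 Analysis of Match Pairing

Suppose we collect one match-pairing dataset for each $I\in\mathcal F$. Full disentanglement means that $C(j)$ holds for all $j$.

**Corollary 2.** *On $\mathcal H_{m,L}$, matching these pair distributions guarantees full disentanglement if and only if there are no twins. The least number of datasets that achieves this is $\lceil\log_2n\rceil$. The least number for which every target $\{j\}$ has a linear rate is*
$$
\min\Big\{k:\binom{k}{\lfloor k/2\rfloor}\ge n\Big\}.
$$

For six factors, three datasets suffice, but every successful design with three leaves some factor at rate $\varepsilon^{m/(m+1)}$. A suitable design with four has rate $\varepsilon$ for every factor.

## 6 Conclusion

For independent interval-valued factors, we have determined every implication between consistency and restrictiveness statements, together with its optimal rate. The results give a partial explanation of the correlation observed by Shu et al.: with a factorized prior and a bi-Lipschitz alignment, high restrictiveness of a latent forces high consistency. They do not explain the reverse direction. They also concern continuous population models, whereas the usual benchmarks are finite grids, and we have run no experiments. A classification that mixes interval, circular, and discrete factors remains open.

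# Appendix

Appendix A compares our results with earlier work. Appendix B shows why the assumptions on the factors are needed. Appendix C contains the proofs.

## A Connections to Existing Results

**Exact rigidity in one dimension is known.** The only measure-preserving homeomorphisms of an interval are the identity and the reflection. Brehmer et al. (2022) use this rigidity to identify real-valued causal variables from pairs. It also underlies identifiability through monotone triangular maps (Xi and Bloem-Reddy, 2023). We claim no novelty for this mechanism. To our knowledge, its sharp quantitative form and the classification in Theorem 3 are new.

**Other calculi give sufficient conditions at zero error.** The identifiability algebra of Yao et al. (2024) includes a complement rule, under which an independent block can be identified by a suitable encoder. Our question is what holds for *every* model that meets the premises. In that sense, only differences consisting of one factor can be subtracted in general. Logarithmic supervision designs appear in a temporal interventional model in Lippe et al. (2022). The counts in Corollary 2 are the classical sizes of separating and completely separating systems (see Spencer, 1970).

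**Approximate identifiability has used other hypotheses.** The errors in Buchholz and Schölkopf (2024) and Nelson et al. (2026) vanish as the maps approach isometries. Ours vanish with the supervision error at any fixed distortion. Klindt et al. (2026) bound recovery up to a rotation from Gaussian pairs.

**Adapted transport bounds are the closest analytic results.** For compactly supported laws with Lipschitz kernels, Blanchet et al. (2024) bound the adapted Wasserstein distance by $\mathcal{AW}_2^2\lesssim \mathcal W_1^{2/3}$. Acciaio et al. (2025) obtain $\mathcal{AW}_2^2\lesssim\mathcal W_1^{k/(k+1)}$ for densities of Sobolev order $k$. Our transport cost has order $\sqrt\varepsilon$, so both give exponents of $\varepsilon$ below $1/2$. Lemma 1 gives a dimension-free bound that is linear in the transport cost, in the special case where one law is a product with a uniform scalar marginal. Its use of a convex potential follows the stability argument for transport maps that Gigli (2011) credits to Ambrosio. A comparison of laws alone does not show that the given variables $T$ and $U$ are close. Sections C.3 and C.4 supply that step.

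## B The Role of the Assumptions

In each of the following examples, $Z_1=S_1$, so $R(2)$ holds, while $C(2)$ fails.

- **A circular factor.** Let $S_2$ be uniform on $\mathbb R/\mathbb Z$, and take $Z_2=S_2+S_1 \bmod 1$.
- **A discrete context.** Let $S_1$ be a fair bit. Take $Z_2=S_2$ if $S_1=0$, and $Z_2=1-S_2$ otherwise.
- **Dependent factors.** Let $S$ have a smooth positive density on the square with uniform, dependent marginals. Take $Z_2$ to be the conditional distribution function of $S_2$ given $S_1$, evaluated at $S_2$. The code $Z$ is still uniform on the square.

## C Proofs

### C.1 Conventions and Standard Facts

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $|A|$ for the Lebesgue measure of a set $A$ in Euclidean space. Positive constants $K,c$ may change from line to line. Maps on a cube are extended by composing with the nearest-point projection. We use the following facts.

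**(F1) Rank transform** (Ryff, 1970). Let $\tau:[0,1]\to\mathbb R$ be measurable with quantile function $q$, and put
$$
r(u)=|\{v:\tau(v)<\tau(u)\}|+|\{v\le u:\tau(v)=\tau(u)\}| .
$$
Then $r$ preserves measure, and $\tau=q\circ r$ almost everywhere.

**(F2) Hardy–Littlewood inequality.** A union of intervals of $\mathbb R$, in each of which a set $A$ has relative measure at least $p$, has measure at most $2|A|/p$.

**(F3) Pointwise Sobolev inequality** (Hajłasz, 1996). For Lipschitz $\phi$ on $[0,1]^k$, there is a function $M\ge0$ with $\|M\|_2\le K_k\|\nabla\phi\|_2$ and
$$
|\phi(y)-\phi(y')|\le\|y-y'\|\,(M(y)+M(y'))
$$
for all $y,y'$ outside a null set.

**(F4) Poincaré and interpolation inequalities.** On $[0,1]^k$,
$$
\operatorname{Var}\phi\le\pi^{-2}\|\nabla\phi\|_2^2,\qquad
\int\Big|\phi-\int\phi\Big|\le K_k\int\|\nabla\phi\|,\qquad
\|\phi\|_{H^1}\le K_{k,m}\|\phi\|_2^{1-1/m}\|\phi\|_{H^m}^{1/m}.
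$$
For the last inequality, see Adams and Fournier (2003, Chapter 5).

**(F5) Poincaré–Miranda theorem.** Let $\Phi:[0,1]^k\to\mathbb R^k$ be continuous. If, for each $l$, $\Phi_l\le0$ on the face $w_l=0$ and $\Phi_l\ge d$ on the face $w_l=1$, then the image of $\Phi$ contains $[0,d]^k$.

### C.2 Rank Comparison Lemma

Work in the setting of Theorem 1. Let $q_y$ and $r_y$ be the quantile and rank functions of $\tau(y,\cdot)$ on $[0,1]$, and put $P=r_Y(U)$. By (F1), $P$ is uniform and independent of $Y$, and $q_Y(P)=\tau(Y,U)$ almost surely.

Given $(X,T,Y,U)$, draw $Y'$ from the conditional law of $Y$ given $X$. Then $Y'$ has the law of $Y$, it is independent of $T$, and $\mathbb E\|Y-Y'\|^2=2\alpha$.

**Lemma 1.** *With $d=\|T-P\|_2$,*
$$
\frac{d^2}{2}\le\mathbb E\int_{1/2}^{T}\big(q_Y(s)-q_{Y'}(s)\big)\,ds+d\,\|T-\tau(Y,U)\|_2 .
$$

*Proof.* The function $\Psi_y(t)=\int_{1/2}^tq_y(s)\,ds$ is convex, so
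$$
\tau(Y,U)(T-P)=q_Y(P)(T-P)\le\Psi_Y(T)-\Psi_Y(P).
$$
The pairs $(Y,P)$ and $(Y',T)$ have the same law. Therefore
$$
\mathbb E[\tau(Y,U)(T-P)]\le\mathbb E[\Psi_Y(T)-\Psi_{Y'}(T)].
$$
Since $\mathbb ET^2=\mathbb EP^2$, we have $d^2/2=\mathbb E[T(T-P)]$. Write the first factor as $\tau(Y,U)+(T-\tau(Y,U))$ and apply Cauchy–Schwarz to the second summand. ∎

### C.3 Approximate Monotonicity Lemma

**Lemma 2.** *Let $\tau:[0,1]\to\mathbb R$ be continuous with $\tau(0)\le\tau(1)$. Let $b\ge0$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and suppose that*
$$
\tau(u)=\tau(v)\implies|u-v|\le b(u)+b(v).
$$
*If $r$ is measurable and $|\{\tau<\tau(u)\}|\le r(u)\le|\{\tau\le\tau(u)\}|$ for all $u$, then*
$$
\int_0^1(r(u)-u)^2\,du\le128\Lambda\int_0^1b(u)^2\,du .
$$

*Proof.* Call an interval $[v_0,v_1]$ a *loop* if $\tau(v_0)=\tau(v_1)$. We first show that $u$ and $r(u)$ lie in a common loop.

Let $t$ be the point of $[\tau(0),\tau(1)]$ nearest to $\tau(u)$. Let $v_0$ and $v_1$ be the least and greatest solutions of $\tau(v)=t$. By the intermediate value theorem, $\tau<t$ on $[0,v_0)$ and $\tau>t$ on $(v_1,1]$. There are three cases.

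- If $\tau(u)=t$, these inequalities put both $u$ and $r(u)$ in $[v_0,v_1]$.
- If $\tau(u)<t=\tau(0)$, then $v_0=0$ and $\{\tau\le\tau(u)\}\subseteq[0,v_1]$. Thus $u,r(u)\le v_1$.
- If $\tau(u)>t=\tau(1)$, then $v_1=1$ and $[0,v_0)\subseteq\{\tau<\tau(u)\}$. Thus $u,r(u)\ge v_0$.

It follows that $\{u:|r(u)-u|>\lambda\}$ is covered by loops of length greater than $\lambda$. A loop of length $\ell>\lambda$ has an endpoint where $b\ge\ell/2$. Hence $b>\lambda/4$ on a subinterval of length $\ell/(4\Lambda)$. By (F2),
$$
|\{u:|r(u)-u|>\lambda\}|\le8\Lambda\,|\{b>\lambda/4\}| .
$$
Integrate against $2\lambda\,d\lambda$. ∎

### C.4 Proof of Theorem 1

**Step 1: the factor is close to the rank.** Quantile functions are contractive in the supremum norm, so $|q_y(s)-q_{y'}(s)|\le L\|y-y'\|$. The integral term in Lemma 1 is therefore at most
$$
L\,\|T-\tfrac12\|_2\sqrt{2\alpha}=L\sqrt{\alpha/6}.
$$
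Put $A=L\sqrt{2\alpha/3}$. Lemma 1 gives $d^2\le A+2d\sqrt\beta$, and so
$$
\|T-P\|_2\le\sqrt A+2\sqrt\beta. \tag{2}
$$

**Step 2: the rank is close to the latent or its reflection.** Define
$$
b(y,u)=|\gamma(\xi(y),\tau(y,u))-u|,\qquad\Lambda=L^2+1\le2L^2 .
$$
Then $b(y,\cdot)$ is $\Lambda$-Lipschitz, and $\tau(y,u)=\tau(y,v)$ implies $|u-v|\le b(y,u)+b(y,v)$. Moreover,
$$
b(Y,U)\le|U-\gamma(X,T)|+L\big(\|X-\xi(Y)\|^2+|T-\tau(Y,U)|^2\big)^{1/2},
$$
so Cauchy–Schwarz gives $\mathbb E\,b(Y,U)^2\le\Lambda\beta$.

Let $\Delta(y)=\tau(y,1)-\tau(y,0)$. Put $\tilde U=U$ if $\Delta(Y)\ge0$, and $\tilde U=1-U$ otherwise. Apply Lemma 2 to $\tau(y,\cdot)$ and $r_y$ in the first case, and to $-\tau(y,\cdot)$ and $1-r_y$ in the second. Averaging over $y$ gives
$$
\|P-\tilde U\|_2\le\sqrt{128}\,\Lambda\sqrt\beta\le23L^2\sqrt\beta. \tag{3}
$$

**Step 3: one orientation dominates.** Because $\gamma$ is $L$-Lipschitz,
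$$
L|\Delta(y)|\ge1-b(y,0)-b(y,1).
$$
On $B=\{y:|\Delta(y)|<1/(2L)\}$, one endpoint therefore has $b>1/4$. The Lipschitz bound on $b$ then gives $\int_0^1 b(y,u)^2du\ge1/(192\Lambda)$. Hence $\Pr(Y\in B)\le192\Lambda^2\beta$.

Let $\phi$ be $2L\Delta$ clipped to $[-1,1]$. Since $\Delta$ is $2L$-Lipschitz, $\|\nabla\phi\|\le4L^2\mathbf 1_B$ almost everywhere. Thus $\operatorname{Var}\phi(Y)\le16L^4\Pr(Y\in B)$.

Let $\sigma=1$ where $\Delta\ge0$ and $\sigma=-1$ elsewhere, so that $|\sigma-\phi|\le\mathbf 1_B$. If $p\le1/2$ is the probability of the less likely value of $\sigma(Y)$, then
$$
2p\le\operatorname{Var}\sigma(Y)\le(4L^2+1)^2\Pr(Y\in B)\le19200\,L^8\beta .
$$
For one fixed choice $U^\circ\in\{U,1-U\}$, we consequently have
$$
\|\tilde U-U^\circ\|_2\le\sqrt p\le98L^4\sqrt\beta. \tag{4}
$$

Adding (2), (3), and (4) gives $\|T-U^\circ\|_2\le\sqrt A+123L^4\sqrt\beta$. Square this using $(x+y)^2\le\frac65x^2+6y^2$. The theorem follows because $\frac65\sqrt{2/3}<1$ and $6\cdot123^2<10^5$. ∎

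### C.5 Encoder Error Controls Generator Error

For $A\subseteq[n]$, define
$$
f_A(s_A)=\mathbb E[Z_A\mid S_A=s_A],\qquad \xi_A(z_A)=\mathbb E[S_A\mid Z_A=z_A].
$$
These maps are averages of $h_A$ and $(h^{-1})_A$ over the remaining coordinates. They inherit the Lipschitz and derivative bounds of $h$ and $h^{-1}$.

**Lemma 3.** *If $h\in\mathcal H_{1,L}$, then $\mathcal G(I)\le K\,\mathcal E(I)^{2/3}$, where $K$ depends only on $L$ and $k=n-|I|$. The same holds with $\mathcal E$ and $\mathcal G$ exchanged.*

*Proof.* The second claim is the first applied to $h^{-1}$. Both errors vanish for $I\in\{\varnothing,[n]\}$, so assume otherwise. Split the coordinates according to $I$ and write
$$
h(x,w)=(F(x,w),H(x,w)),\qquad \zeta(y,v)=(h^{-1})_I(y,v),\qquad w,v\in[0,1]^k.
$$
Put $a(x,w)=\|F(x,w)-f_I(x)\|$ and $\bar a(x)=\|a(x,\cdot)\|_2$. Both have mean square $\mathcal E(I)$. Let $\kappa=\frac12(2L)^{-k}$.

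**Step 1: every value of $\zeta(y,\cdot)$ has a fixed amount of mass nearby.** We claim that there is a constant $K_0=K_0(L,k)$ with the following property. For every $(y,v)=h(x,w)$, the radius $\rho(y,v)=K_0(a(x,w)+\bar a(x))$ satisfies
$$
\big|\{v':\|\zeta(y,v')-\zeta(y,v)\|\le\rho(y,v)\}\big|\ge\kappa. \tag{5}
$$

Suppose first that $\sup a(x,\cdot)>1/(4L)$. Since $a(x,\cdot)$ is $L$-Lipschitz, $\bar a(x)\ge c(L,k)$. For large $K_0$, we then have $\rho\ge L\sqrt k$, and every $v'$ belongs to the set in (5).

Now suppose that $\sup a(x,\cdot)\le1/(4L)$. If $w',w''$ lie on opposite faces of $[0,1]^k$, then
$$
\|H(x,w')-H(x,w'')\|\ge\frac1L-\frac1{2L}=\frac1{2L}.
$$
We use the volume argument of Besicovitch (1952). Let $\Phi_l(v')$ be the distance from $v'$ to $H(x,\{w':w'_l=0\})$. By (F5), the image of $\Phi\circ H(x,\cdot)$ contains $[0,1/(2L)]^k$. Each $\Phi_l$ is $1$-Lipschitz, so $|\det D\Phi|\le1$ almost everywhere. By the area formula, the image of $H(x,\cdot)$ has measure at least $2\kappa$.

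Let $M=(L^k/\kappa)^{1/2}$. The set $\{w':a(x,w')>M\bar a(x)\}$ has measure at most $M^{-2}$, so its image under $H(x,\cdot)$ has measure at most $\kappa$. Hence the points $v'=H(x,w')$ with $a(x,w')\le M\bar a(x)$ have measure at least $\kappa$. For each of them, $\zeta(F(x,w'),v')=x=\zeta(y,v)$. Therefore
$$
\|\zeta(y,v')-\zeta(y,v)\|\le L\|y-F(x,w')\|\le L\big(a(x,w)+M\bar a(x)\big).
$$
This proves (5).

**Step 2: a Lipschitz map satisfying (5) is nearly constant.** Fix $y$, and write $\rho(v)=\rho(y,v)$ and $\delta=\|\rho\|_2$. Choose $v_0$ with $\rho(v_0)\le\delta$, and put $\psi(v)=\|\zeta(y,v)-\zeta(y,v_0)\|$. Then $\psi$ is $L$-Lipschitz, and
$$
|\{v':|\psi(v')-\psi(v)|\le\rho(v)\}|\ge\kappa\quad\text{for every }v. \tag{6}
$$
In particular, $|\{\psi\le\delta\}|\ge\kappa$. Choose $t\ge0$ with $|\{\psi>t\}|\le\kappa/2\le|\{\psi\ge t\}|$. Each set in (6) meets $\{\psi\le t\}$, so $\psi\le t+\rho$ everywhere.

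We bound $t$ when $t>2\delta$. Divide $(t/2,t)$ into $\lfloor1/\kappa\rfloor+1$ open intervals of equal length. One of them has a $\psi$-preimage of measure less than $\kappa$. Let $O$ be its open middle third, whose length is $\ell\ge ct$. By (6), $\rho\ge\ell$ on $\psi^{-1}(O)$.

Let $\phi$ be $\psi$ clipped to the closure of $O$. It takes each endpoint value on a set of measure at least $\kappa/2$. By (F4),
$$
\frac{\kappa\ell}{2}\le\int\Big|\phi-\int\phi\Big|\le K_kL\,|\psi^{-1}(O)| .
$$
Thus $\delta^2\ge\ell^2|\psi^{-1}(O)|\ge ct^3$.

In all cases, $\|\psi\|_2\le t+\delta\le K(\delta+\delta^{2/3})$. Since also $\psi\le L\sqrt k$, we get $\|\psi\|_2^2\le K\delta^{4/3}$. The left side bounds the total conditional variance of $S_I$ given $Z_I=y$. Finally, the average of $\delta^2$ over $y$ is at most $4K_0^2\mathcal E(I)$, because $h$ preserves volume. Jensen's inequality completes the proof. ∎

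### C.6 Proof of Theorem 2

Write $I^+=I\cup\{j\}$ and take
$$
(X,T,Y,U)=(S_I,S_j,Z_I,Z_j),\qquad \xi=\xi_I,\qquad \tau=(\xi_{I^+})_j,\qquad \gamma=(f_{I^+})_j .
$$

**Part (a).** Here $\alpha=\mathcal E(I)$, and Lemma 3 gives
$$
\beta\le\mathcal G(I)+\mathcal G(I^+)+\min\{\mathcal E(I^+),1\}\le K\eta^{2/3}.
$$
Apply Theorem 1.

**Part (b).** For $m=1$, this follows from (a), since $\eta\le n$. Let $m\ge2$. As $\operatorname{err}(j)\le1$, it is enough to treat $\eta\le\eta_0(L,m,n)$. We claim that, for sufficiently small $\eta_0$,
$$
\|f_{I^+}(s)-f_{I^+}(s')\|\ge\frac{\|s-s'\|}{2L}\ \text{ for all }s,s',
\qquad\text{and}\qquad \partial_u\tau\text{ never vanishes.} \tag{7}
$$

Suppose not, and take a sequence of alignments violating (7) with $\eta\to0$. By Arzelà–Ascoli, a subsequence and its inverses converge in $C^1$. The limit lies in $\mathcal H_{1,L}$ and has $\mathcal E(A)=0$ for $A\in\{I,I^+\}$. Lemma 3 gives $\mathcal G(A)=0$ as well. For the limit, $f_A$ and $\xi_A$ are therefore mutually inverse $L$-Lipschitz maps, so neither shrinks distances by more than a factor $L$. Also $\xi_{I^+}(y,u)=(\xi_I(y),\tau(y,u))$, which forces $|\partial_u\tau|\ge1/L$. The averaged maps converge in $C^1$ on a convex domain, so (7) holds far enough along the subsequence. This contradiction proves the claim.

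Let $S,S'$ be i.i.d. given $Z_{I^+}$. The first part of (7) gives
$$
2\mathcal G(I^+)=\mathbb E\|S_{I^+}-S'_{I^+}\|^2\le4L^2\,\mathbb E\|f_{I^+}(S_{I^+})-f_{I^+}(S'_{I^+})\|^2\le8L^2\mathcal E(I^+).
$$
The last step bounds the conditional variance of $f_{I^+}(S_{I^+})$ by its mean squared distance from $Z_{I^+}$. Hence $\|T-\tau(Y,U)\|_2\le2L\sqrt\eta$.

By the second part of (7), $\partial_u\tau$ has constant sign. After reflecting $Z_j$ if necessary, it is positive. Then $P=U$ and $q_y=\tau(y,\cdot)$ in Lemma 1, so $d=\|T-U\|_2\le1$. Put
$$
\psi(y,u)=\tau(y,u)-u=\mathbb E[T-U\mid Y=y,U=u].
$$
We have $\|\psi\|_2\le d$ and $\|\psi\|_{H^m}\le K$. Apply (F3) to each $\psi(\cdot,s)$, recalling that $Y$ and $Y'$ are both uniform. Cauchy–Schwarz and (F4) give
$$
\int_0^1\mathbb E|\psi(Y,s)-\psi(Y',s)|\,ds\le K\sqrt\eta\,\|\psi\|_{H^1}\le K\sqrt\eta\,d^{1-1/m}.
$$
The left side bounds the integral term in Lemma 1. Since $d\le d^{1-1/m}$, that lemma yields $d^2\le K\sqrt\eta\,d^{1-1/m}$. Therefore $d^2\le K\eta^{m/(m+1)}$. ∎

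### C.7 Upper Bounds and Derivations

Call $A\subseteq[n]$ *closed* if $N(j)\subseteq A$ for all $j\in A$. The members of $\mathcal F$ are closed, and so are unions and intersections of closed sets. A closed set is the union of the sets $N(j)$ over its elements. The closed sets are thus exactly those whose consistency the original rules derive from the premises and from $C(\varnothing)$ and $C([n])$. Case 1 says that $J$ is closed.

Let $\Pi_A$ denote conditional expectation given $S_A$. Independence gives $\Pi_A\Pi_B=\Pi_{A\cap B}$. Commuting orthogonal projections satisfy $1-\prod_I\Pi_I\preceq\sum_I(1-\Pi_I)$. Writing $\varepsilon=\sum_{I\in\mathcal F}\mathcal E(I)$, we obtain
$$
\sum_{j=1}^n\|Z_j-\Pi_{N(j)}Z_j\|_2^2\le\sum_{j=1}^n\ \sum_{I\in\mathcal F:\,j\in I}\|Z_j-\Pi_IZ_j\|_2^2=\varepsilon. \tag{8}
$$
Consequently $\mathcal E(A)\le\varepsilon$ for every closed $A$. This proves the upper bound in case 1 and the first claim of Theorem 4.

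Consider case 2, and let $j$ be exposed. If $i\in N(j)\setminus\{j\}$, then $N(i)\subseteq N(j)$. Moreover $j\notin N(i)$, since otherwise $i$ and $j$ would be twins. Thus both $N(j)$ and the nonempty set $N(j)\setminus\{j\}$ are closed. Theorem 2 gives $\operatorname{err}(j)\le K\varepsilon^{m/(m+1)}$. By (8), the unexposed indices contribute at most $\varepsilon$ to $\mathcal E(J)$. Hence
$$
\mathcal E(J)\le\varepsilon+\sum_{j\text{ exposed}}\operatorname{err}(j)\le K\varepsilon^{m/(m+1)}\qquad(\varepsilon\le1).
$$
The same decomposition is a derivation of $C(J)$. Use subtraction to obtain $C(j)$ for each exposed $j$, and take the union with the sets $N(j)$ of the unexposed indices.

### C.8 Lower Bounds and Impossibility Results

**Thin vortices.** We start from a radius-dependent rotation, as in Hyvärinen and Pajunen (1999), and compress it into narrow strips. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. For $|\theta|\le1$, let $V_\theta$ rotate each point $p$ of the unit square about the center $o$ by the angle $\theta\chi(\|p-o\|)$. This smooth map preserves area, is the identity near the boundary, and has inverse $V_{-\theta}$.

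Write $V_\theta-\mathrm{id}=(a_\theta,b_\theta)$. Both components are bounded by $|\theta|$, and their derivatives up to order $m$ are bounded by $K_m|\theta|$. On $[1/3,2/3]^2$,
$$
b_\theta(x,t)=(x-\tfrac12)\sin\theta+(t-\tfrac12)(\cos\theta-1).
$$
Hence $\int_0^1\operatorname{Var}_x b_\theta(x,t)\,dt\ge c\theta^2$ for an absolute constant $c$.

Extend $a_\theta$ and $b_\theta$ periodically in $x$. For an integer $M\ge1$, define
$$
W_{M,\theta}(x,t)=\Big(x+\frac{a_\theta(Mx,t)}{M},\ t+b_\theta(Mx,t)\Big).
$$
On each of $M$ strips, this map is an affine conjugate of $V_\theta$. It is therefore a smooth area-preserving diffeomorphism with inverse $W_{M,-\theta}$.

Apply it to $(x,t)=(s_i,s_j)$ and leave the other coordinates fixed. The derivatives of $h^{\pm1}-\mathrm{id}$ up to order $m$ are at most $K_m|\theta|M^m$. Since $L\ge2$, the resulting $h$ lies in $\mathcal H_{m,L}$ whenever $|\theta|M^m\le c_mL$. Its errors satisfy
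$$
\begin{cases}
\mathcal E(A)=0&\text{if }A\text{ contains both or neither of }i,j,\\
\mathcal E(A)\le\theta^2/M^2&\text{if }i\in A,\ j\notin A,\\
c\theta^2\le\mathcal E(A)\le\theta^2&\text{if }j\in A,\ i\notin A.
\end{cases} \tag{9}
$$
In cases 1 and 2, let $\varepsilon$ be sufficiently small and put $\delta=\sqrt{\varepsilon/|\mathcal F|}$.

**Case 1.** Choose $j\in J$ and $i\notin J$, and take $M=1$ and $\theta=\delta$. By (9), the total premise error is at most $\varepsilon$, and $\mathcal E(J)\ge c\varepsilon/|\mathcal F|$.

**Case 2.** Choose an exposed $j$ and $i\in N(j)\setminus J$. Every premise containing $j$ also contains $i$, so each premise has error at most $\theta^2/M^2$. Take
$$
M=\big\lfloor(c_mL/\delta)^{1/(m+1)}\big\rfloor,\qquad\theta=M\delta .
$$
For small $\varepsilon$, we have $M\ge1$, $\theta\le1$, and $\theta M^m\le c_mL$. The total premise error is at most $\varepsilon$, while
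$$
\mathcal E(J)\ge cM^2\delta^2\ge c'_m\,L^{2/(m+1)}\big(\varepsilon/|\mathcal F|\big)^{m/(m+1)} .
$$
With $m=1$, $\mathcal F=\{\setminus j\}$, and $J=\{j\}$, this is the lower bound in Corollary 1.

The same choice of $i$ and $j$ is available whenever some index is exposed. Taking $\theta=1$ and $M\to\infty$ in (9) proves the second claim of Theorem 4.

**Case 3.** We use a localized form of the twist in Theorem 2 of Shu et al. Let $j$ be exposed, with twin $j'$. Fix $\theta>0$ small enough that the following map lies in $\mathcal H_{m,L}$.

- If $j'\notin J$, apply $V_\theta$ to $(s_{j'},s_j)$.
- If $j'\in J$, choose $i\in N(j)\setminus J$ and apply $V_{\theta s_i}$ to $(s_{j'},s_j)$.

Each $I\in\mathcal F$ contains either neither twin or all of the coordinates involved. Thus $Z_I$ and $S_I$ determine each other, and $\mathcal E(I)=0$. On the other hand, $Z_j$ is a continuous function that depends on a coordinate outside $J$, so $\mathcal E(J)>0$. The extended calculus is sound by (8) and Theorem 2, so it cannot derive $C(J)$. This completes the proof of Theorem 3. ∎

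### C.9 Proof of Corollary 2

By (1), matching the pair distributions gives $C(I)$ for all $I\in\mathcal F$. If there are no twins, Theorem 3 gives $C(j)$ for every $j$.

If $j$ has a twin, the target $\{j\}$ falls under case 3. In that counterexample, $Z_I$ and $S_I$ determine each other for each $I\in\mathcal F$. Sampling i.i.d. given one is then the same as sampling i.i.d. given the other. The model $g=g^*\circ h^{-1}$ therefore reproduces every pair distribution, although $C(j)$ fails.

For the counts, let $|\mathcal F|=k$ and assign to each $j$ the signature $\{I\in\mathcal F:j\in I\}$. There are no twins exactly when the $n$ signatures are distinct, and the least $k$ allowing this is $\lceil\log_2n\rceil$. Every singleton has a linear rate exactly when $N(j)=\{j\}$ for all $j$, that is, when no signature is contained in another. By Sperner's theorem, the largest such family of subsets of a $k$-element set has size $\binom{k}{\lfloor k/2\rfloor}$. ∎
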